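# Simulated Structural Plasticity Settles Slower than Expected

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations of structural plasticity create synapses in update steps, in which vacant axons propose to vacant dendrites. Czappa, Geiß, and Wolf showed that one step costs $O(n\log n)$ for $n$ neurons. We determine, up to logarithmic factors, how many steps are needed until no further synapse can form. We assume uniformly random positions in a three-dimensional cube, boundedly many vacant elements per neuron, and no growth or deletion during the run. For a Gaussian kernel whose width is $\sigma$ neuron spacings, the worst case takes $\widetilde\Theta(1+\min\{\sqrt n,\ n^{2/3}/\sigma^2\})$ steps, and every idealized lesion of macroscopic size attains this. For $\sigma\le n^{1/8}$, the Barnes–Hut approximation is polynomially worse: with any fixed acceptance parameter, it can need $n^{0.6}$ steps.

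## Introduction

Rinke et al. [1] scaled the Model of Structural Plasticity (MSP) [2] to a billion neurons by searching for synaptic partners with a variant of the Barnes–Hut algorithm [3]. Czappa, Geiß, and Wolf [4] bounded the cost of one update step by $O(n\log n)$, and Nöttgen et al. [5] accelerated the step further. The analysis in [4] takes the number of steps as given. However, a step only *proposes* synapses. When many axons choose the same dendrite, most are rejected and must try again. The number of steps needed for rewiring therefore depends on $n$, and we know of no earlier bound for it beyond the trivial $O(n)$.

In this paper, we determine this number up to logarithmic factors for randomly placed neurons with a fixed, bounded supply of vacant elements each. For a kernel of fixed width in dimension $d$, the worst case is $\widetilde\Theta(n^{2/(d+1)})$, which is $\widetilde\Theta(\sqrt n)$ in three dimensions. The vacant elements may be chosen with full knowledge of the positions.

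Two lines of earlier work are closest. Anderson et al. [6] proved an $O(\log n)$ bound for a similar protocol with uniform choices, and our Lemma 5 is a weighted form of their argument. The exponent $2/(d+1)$ is known from convex hull peeling of random points [7, 8] and of grids [9]. Peeling removes every hull vertex in each round. Here a dendrite disappears only if a surviving axon selects it, and the axons are consumed too, so a different argument is needed. Ours combines two established ideas: bounding sublevel sets by oscillatory integrals [10], and describing a set by a small random sample [11, 12].

We fix the model in **Update Steps** and prove the main result in **A Nearly Sharp Bound on the Number of Steps**. We then treat **The Barnes–Hut Case**. In **Complexity in the Parallel Case**, we draw the consequences for scaling and show how a change of kernel removes the slowdown.

## Update Steps

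Fix a dimension $d\ge1$ and an integer $\kappa\ge1$. The neurons form a set $P$ of $n$ independent uniform points in $\Omega=[0,L]^d$, where $L=n^{1/d}$. A *state* gives each neuron at most $\kappa$ vacant axons and at most $\kappa$ vacant dendrites. Let $b_y$ be the number of vacant dendrites of $y$, and put

$$K(x,y)=e^{-|x-y|^2/\sigma^2},\qquad Z(x)=\sum_{y\in P\setminus\{x\}}b_yK(x,y).$$

Algorithm 1 is the formation of synapses as in [1], for one type of synapse and in exact arithmetic. The rule that selects the accepted proposals is arbitrary.

**Algorithm 1.** One update step with exact search.

```
1: for every vacant axon, independently, whose neuron x has Z(x) > 0
2:     choose y ≠ x with probability b_y K(x,y) / Z(x)
3:     propose a synapse to y
4: for every neuron y
5:     accept min(b_y, number of proposals) proposals, reject the rest
```

Each accepted proposal binds one axon and one dendrite. A state is *settled* if no proposal can be made. We write $T$ for the number of steps until the state is settled, with no growth or deletion in between. Every step before that forms a synapse, so $T\le\kappa n$.

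The *Barnes–Hut search* [1, 4] replaces line 2 for $d=3$. It uses the octree with root $\Omega$. A cell is represented by the number of its vacant dendrites, placed at their centroid. It satisfies the Acceptance Criterion (AC) if its side is less than $\theta$ times the distance from $x$ to this centroid.

A *pass* opens the current cell, initially the root, and recursively opens the subcells that fail the AC. It then draws one of the resulting cells or single neurons other than $x$, with probability proportional to the number of dendrites times the kernel at the centroid. Passes are repeated from the drawn cell until a neuron is drawn.

The following states idealize the lesion experiments of [2]. A state is a *lesion of radius $r$* if there is a ball $Q\subseteq\Omega$ of radius $r$ such that:

- $Q$ contains at least $\operatorname{vol}(Q)/2$ vacant dendrites;
- no vacant axon lies within distance $r$ of $Q$;
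- in total, there are at least as many vacant axons as vacant dendrites.

For example, let $\log^2n\le r\le L/8$. Give a dendrite to each neuron within distance $r$ of the center of $\Omega$, and an axon to each neuron at distance in $(2r,4r]$. By Chernoff's bound, this is a lesion with high probability.

Throughout, $n$ is large, logarithms are natural, and *with high probability* means with probability $1-O(1/n)$. The constants $C,c>0$ may change from line to line and depend only on parameters declared fixed. We set

$$\ell=\log(\kappa n),\qquad \Delta=5\sigma^2\ell,\qquad \gamma=\frac{2d}{d+1}.$$

## A Nearly Sharp Bound on the Number of Steps

The positions enter only through a property that we call *regularity*. It is defined below and holds with high probability. Once $P$ is regular, the following theorems hold for every $\sigma>0$ and every initial state. Their probabilities refer to the proposals.

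**Theorem 1.** *Let $P$ be regular, and let $D\ge1$ bound the distance between any vacant axon and any vacant dendrite. With high probability, Algorithm 1 satisfies*

$$T\le C\,(D^{\gamma}+\log n)\log^4n \tag{1}$$

*and*

$$T\le\left\lceil\frac{4W}{\log(W/\ell)}\right\rceil,\qquad\text{where } W=2\ell+D^2/\sigma^2. \tag{2}$$

**Theorem 2.** *Let $P$ be regular, $r\ge1$, and $\delta_r=\max\{\Delta,(r\log^2n)^{2/(d+1)}\}$. With high probability, Algorithm 1 satisfies the following.*

*(a) One step forms at most $Cn\delta_r/r^2$ synapses of length at least $r$.*

*(b) From a lesion of radius $r$, it needs $T\ge cr^2/\delta_r$ steps.*

For $d=3$, a lesion of radius $\Theta(L)$ thus needs at least $c\min\{\sqrt n,\ n^{2/3}/\sigma^2\}/\log n$ steps. Taking $D=\sqrt3L$ shows that no state needs more than $C\min\{\sqrt n\log^4n,\ \log n+n^{2/3}/\sigma^2\}$. Part (a) concerns a single step from an arbitrary state, so it also applies to simulations with growth and deletion.

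Both (1) and Theorem 2 come from an estimate for thickened Voronoi cells. For nonempty $B\subseteq P$ and $y\in B$, define

$$u_B(x)=\min_{y'\in B}|x-y'|^2,\qquad V_\delta(y)=\{x\in\Omega:\ |x-y|^2\le u_B(x)+\delta\}.$$

We show that these cells overlap little, for all subsets $B$ at once.

### Regular positions

Fix a grid $\Lambda\subset\Omega$ of $O(n^2)$ points such that each $x\in\Omega$ has a point $\hat x\in\Lambda$ within distance $1/(2\sqrt dL)$. Then

$$\big|\,|x-y|^2-|\hat x-y|^2\,\big|\le1\qquad\text{for all }x,y\in\Omega. \tag{3}$$

Take points $z_1,\dots,z_s\in\Lambda$, integers $v_1,\dots,v_s,w$ of absolute value at most $n^3$, and an integer $1\le j\le s$. A *region of size $s$* is a set of one of the two forms

$$\{y\in\Omega:\ |y-z_i|^2\ge v_i\text{ for all }i,\ \ |y-z_i|^2\le v_i+w\text{ for at least }j\text{ indices }i\}, \tag{4}$$

$$\{x\in\Omega:\ |x-z_i|^2\le\min_l|x-z_l|^2+w\text{ for at least }j\text{ indices }i\}. \tag{5}$$

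There are at most $n^{C_0s}$ regions of size $s$, for a constant $C_0$. We call $P$ *regular* if, for every $s\ge1$ and every region $E$ of size $s$,

$$\#(P\cap E)\le2\operatorname{vol}E+(C_0+2)\,s\log n. \tag{6}$$

**Lemma 1.** *$P$ is regular with high probability.*

*Proof.* For fixed $E$, we have $\mathbb E\,e^{\#(P\cap E)}\le e^{(e-1)\operatorname{vol}E}$. By Markov's inequality, (6) fails with probability at most $n^{-(C_0+2)s}$. Now sum over all regions and all $s$. ∎

### Overlap of thickened cells

The first estimate involves no neurons. Suppose that each point of a set $A$ is the center of a ball. We show that few points can lie just outside many of the balls while lying inside few of them.

**Lemma 2.** *Let $A\subseteq\Omega$ and $u:A\to\mathbb R$ be measurable, and let $\delta>0$. For $y\in\mathbb R^d$, put*

$$I(y)=\operatorname{vol}\{x\in A:\ 0\le|x-y|^2-u(x)\le\delta\},\qquad J(y)=\operatorname{vol}\{x\in A:\ |x-y|^2<u(x)\}.$$

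*Then $\int\max\{0,\ I(y)-2^dJ(y)\}^2\,dy\le C\delta^d\operatorname{vol}A$.*

*Proof.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. Set

$$\psi(t)=\sum_{j=0}^d(-1)^j\binom dj\varphi(t+3j).$$

The terms with $j\ge1$ vanish for $t\ge0$, so $\psi\ge\mathbf 1_{[0,1]}-2^d\,\mathbf 1_{(-\infty,0)}$. Hence

$$F(y):=\int_A\psi\Big(\frac{|x-y|^2-u(x)}{\delta}\Big)\,dx\ \ge\ I(y)-2^dJ(y).$$

Write $\varphi(t)=\int g_0(\lambda)e^{i\lambda t}d\lambda$ with a Schwartz function $g_0$. Then $\psi(t)=\int g(\lambda)e^{i\lambda t}d\lambda$ with $g(\lambda)=(1-e^{3i\lambda})^dg_0(\lambda)$, and

$$F(y)=\int g(\lambda)\,e^{i\lambda|y|^2/\delta}\left[\int_Ae^{i\lambda(|x|^2-u(x))/\delta}\,e^{-2i\lambda\langle x,y\rangle/\delta}\,dx\right]d\lambda.$$

The bracket is a rescaled Fourier transform of a function of modulus $\mathbf 1_A$. By Plancherel's theorem, its $L^2(dy)$ norm is $(\pi\delta/|\lambda|)^{d/2}(\operatorname{vol}A)^{1/2}$. Minkowski's inequality gives

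$$\|F\|_2\le(\pi\delta)^{d/2}(\operatorname{vol}A)^{1/2}\int|g(\lambda)|\,|\lambda|^{-d/2}\,d\lambda.$$

The last integral is finite because $g$ vanishes to order $d$ at $0$. ∎

We now pass from volumes to neurons. The set we want to count depends on all of $B$, which is too much information for (6). We therefore enclose it in a region described by a small sample.

**Lemma 3.** *Let $P$ be regular, $\emptyset\ne B\subseteq P$, $A\subseteq\Omega$ measurable, $\delta\ge1$, and $\tau>0$. The number of $y\in B$ with $\operatorname{vol}(V_\delta(y)\cap A)\ge\tau$ is at most*

$$C_1\operatorname{vol}A\cdot\Big(\frac{\delta^d}{\tau^2}+\frac{\log^2n}{\tau}\Big)$$

*for a constant $C_1$.*

*Proof.* Call these $y$ *large*. We may assume $\tau\le\operatorname{vol}A$. We may also assume $\delta\le dL^2$, since at that value all cells already equal $\Omega$.

Let $s=\lceil 2^{d+4}\log n\cdot\operatorname{vol}A/\tau\rceil$ and $\mu=s\tau/\operatorname{vol}A$, so that $2^{d+4}\log n\le\mu\le s$. Draw $\xi_1,\dots,\xi_s$ independently and uniformly from $A$. Let $H$ be the region (4) with

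$$z_i=\hat\xi_i,\qquad v_i=\lfloor u_B(\xi_i)\rfloor-1,\qquad w=\lceil\delta\rceil+3,\qquad j=\lceil\mu/2\rceil.$$

First, $H$ is likely to contain all large neurons. By (3), every $y\in B$ satisfies $|y-z_i|^2\ge v_i$. If $\xi_i\in V_\delta(y)$, it also satisfies $|y-z_i|^2\le v_i+w$. For a large $y$, the number of such indices is binomial with mean at least $\mu$. Chernoff's bound gives $\Pr[y\notin H]\le e^{-\mu/8}\le n^{-2}$.

Second, $H$ is likely to have small volume. Apply Lemma 2 with $u=u_B-3$ and with $8\delta$ in place of $\delta$. It shows that

$$G=\{y\in\Omega:\ I(y)\ge\tau/4,\ J(y)\le\tau/2^{d+3}\}$$

has volume at most $C\delta^d\operatorname{vol}A/\tau^2$, because $I-2^dJ\ge\tau/8$ on $G$. If $y\in H$, then (3) gives

- $|y-\xi_i|^2\ge u(\xi_i)$ for all $i$, and
- $|y-\xi_i|^2\le u(\xi_i)+8\delta$ for at least $\mu/2$ indices $i$.

Fix $y\in\Omega\setminus G$. If $J(y)>\tau/2^{d+3}$, the first condition has probability at most $e^{-\mu/2^{d+3}}$. If $I(y)<\tau/4$, the two conditions require a binomial variable of mean at most $\mu/4$ to reach $\mu/2$, which has probability at most $e^{-\mu/12}$. In both cases $\Pr[y\in H]\le n^{-2}$. Integrating over $y$ gives $\mathbb E\operatorname{vol}(H\setminus G)\le1/n$.

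Thus, for some sample, $H$ contains all large neurons and $\operatorname{vol}H\le\operatorname{vol}G+1$. Applying (6) to this $H$ proves the claim. ∎

From now on, let $k=\lceil4C_1\log^3n\rceil$.

**Lemma 4.** *Let $P$ be regular, $\emptyset\ne B\subseteq P$, and $\delta\ge1$. At most $C(\delta^d+\log n)\,\#B$ neurons lie in $k$ or more of the cells $V_\delta(y)$, $y\in B$.*

*Proof.* We may assume $\#B\ge k$ and $\delta\le dL^2$. Let $A$ be the set of points that lie in at least $k$ of the cells $V_{6\delta}(y)$. Then

$$k\operatorname{vol}A\le\sum_{y\in B}\operatorname{vol}(V_{6\delta}(y)\cap A)=\int_0^n\#\{y\in B:\operatorname{vol}(V_{6\delta}(y)\cap A)\ge\tau\}\,d\tau.$$

We bound the integrand by $\#B$ for $\tau\le(6\delta)^d$ and by Lemma 3 for larger $\tau$. This yields

$$k\operatorname{vol}A\le(6\delta)^d\,\#B+C_1(1+\log^3n)\operatorname{vol}A.$$

By the choice of $k$, we obtain $\operatorname{vol}A\le C\delta^d\,\#B$.

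Let $E$ be the region (5) given by the points $\hat y$ for $y\in B$, with $w=\lceil\delta\rceil+2$ and $j=k$. By (3), $E$ contains all neurons that we want to count, and $E\subseteq A$. Since $E$ has size $\#B$, the claim follows from (6). ∎

### The upper bound

We begin with the weighted form of the argument in [6]. It holds for arbitrary positions and any positive kernel.

**Lemma 5.** *Suppose that a vacant axon of $x$ proposes to each $y\ne x$ with probability at least $\alpha\,b_yK(x,y)/Z(x)$, independently of the other axons. Let $Z'$ be the value of $Z(x)$ after the step if this axon is still vacant, and $0$ otherwise. For every $\lambda>0$,*

$$\mathbb E\,(Z')^{\lambda}\le Z(x)^\lambda\max_{0\le q\le1}(1-\alpha q)\,q^\lambda.$$

*Proof.* Condition on all other proposals. Call $y$ *open* if it receives fewer than $b_y$ of them, and let $q$ be the share of $Z(x)$ that comes from open neurons. A proposal to an open neuron is accepted, so the axon stays vacant with probability at most $1-\alpha q$. A neuron that is not open has no vacant dendrite after the step, so $Z'\le qZ(x)$. ∎

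*Proof of (2).* Take $\alpha=1$ and $\lambda=\ell/W$. The maximum in Lemma 5 is attained at $q=\lambda/(1+\lambda)$ and is at most $\lambda^\lambda$. Initially $Z(x)\le\kappa n$. If $T>t$, some vacant axon has $Z(x)\ge e^{-D^2/\sigma^2}$ after $t$ steps. Markov's inequality and a union bound over the axons give

$$\Pr[T>t]\le\kappa n\,\big(\kappa n\,e^{D^2/\sigma^2}\big)^\lambda\lambda^{\lambda t}\le\exp\big(2\ell-t\lambda\log(W/\ell)\big).$$

For $t\ge4W/\log(W/\ell)$, this is at most $e^{-2\ell}\le n^{-2}$. ∎

The remaining proofs use only one property of the random choices. Call a proposal from $x$ to $y$ *nearly greedy* if

$$|x-y|^2\le|x-y'|^2+\Delta\qquad\text{for all }y'\ne x\text{ with }b_{y'}>0. \tag{7}$$

A proposal violates (7) with probability at most $\kappa n\,e^{-\Delta/\sigma^2}=(\kappa n)^{-4}$, and a run has at most $(\kappa n)^2$ proposals. With high probability, all proposals are therefore nearly greedy. We assume this for the rest of the section.

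*Proof of (1).* The idea is that a long run contains $k$ consecutive steps in which a few neurons reject many axons, which Lemma 4 forbids.

Sort the $T$ unsettled states by the dyadic interval $[N,2N)$ that contains their number of vacant axons. One interval contains at least $T/(1+\log_2(\kappa n))$ consecutive states. Divide the steps between these states into $m$ *windows* of $k$ steps each, discarding fewer than $k$ steps. Then

$$T\le C(m+1)\log^4n. \tag{8}$$

Assume $m\ge1$. Let $R$ be the set of neurons $x$ that have a vacant axon and $Z(x)>0$ at the end of the last window. This state is unsettled, so $R\ne\emptyset$ and at most one neuron has $Z(x)=0$. Hence $\#R\ge N/(2\kappa)$.

For $x\in R$, let $f(x)$ be the squared distance to the nearest other neuron with a vacant dendrite. During the windows, $f(x)$ never decreases and stays in $[0,D^2]$. Fewer than $N$ synapses form in all windows together. By averaging, there is a window in which

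- at most $3N/m$ synapses form, and
- $\sum_{x\in R}f(x)$ increases by at most $3D^2\,\#R/m$.

In this window, $f(x)$ increases by at most $6D^2/m$ for at least half of the $x\in R$. Call these neurons *slow*. Let $B$ be the set of neurons that lose their last vacant dendrite in this window. Then $\#B\le3N/m$.

Each $x\in R$ has an axon that is rejected in all $k$ steps of the window. A neuron that rejects a proposal loses its last vacant dendrite in that step. The $k$ targets of this axon are therefore distinct members of $B$.

Now let $x$ be slow and not in $B$. At the start of the window, $f(x)\le u_B(x)$. By (7), each of its $k$ targets $y$ satisfies

$$|x-y|^2\le u_B(x)+\delta,\qquad\text{where }\delta=1+\Delta+6D^2/m.$$

So $x$ lies in $k$ of the cells $V_\delta(y)$. Counting the slow neurons with Lemma 4 gives

$$\frac N{4\kappa}\le\#B+C(\delta^d+\log n)\,\#B,\qquad\text{and thus}\qquad m\le C(\delta^d+\log n). \tag{9}$$

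Suppose that $\Delta\le D^{2/(d+1)}$. Either $m\le D^\gamma$, or $\delta\le8D^{2/(d+1)}$ and (9) gives $m\le C(D^\gamma+\log n)$. In both cases, (8) proves (1).

If instead $\Delta>D^{2/(d+1)}$, then $D^2/\sigma^2<5\ell D^\gamma$, and (1) follows from (2). This completes the proof of Theorem 1. ∎

### The lower bound

*Proof of Theorem 2.* Write $\delta=\delta_r$. If $\delta>r^2$, both claims are trivial: a step forms at most $\kappa n$ synapses, and a lesion is unsettled. So assume $\delta\le r^2$.

Let $Q$ be $\Omega$ or a ball in $\Omega$, and let $A$ be the set of points of $\Omega$ within distance $r$ of $Q$. In a given step, let $Y$ be the set of neurons in $Q$ that receive a proposal from distance at least $r$. We claim that

$$\#Y\le C\operatorname{vol}A\cdot\delta/r^2. \tag{10}$$

For each $y\in Y$, fix such a proposing neuron $x(y)$. Toss a fair coin for every neuron, and keep $y\in Y$ if it shows heads while $x(y)$ shows tails. Some outcome gives a set $B\subseteq Y$ with $\#B\ge\#Y/4$ and $x(y)\notin B$ for all $y\in B$.

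We show that every thickened cell of $B$ contains a long tube. Let $y,y'\in B$, $x=x(y)$, and $z=y+s(x-y)$ with $0\le s\le1/2$. For $|v|\le\sqrt\delta/2$, property (7) gives

$$
\begin{aligned}
|z+v-y'|^2-|z+v-y|^2&=(1-s)|y-y'|^2+s\big(|x-y'|^2-|x-y|^2\big)+2\langle v,y-y'\rangle\\
&\ge\tfrac12|y-y'|^2-\tfrac12\Delta-2|v|\,|y-y'|\\
&\ge-\tfrac12\Delta-2|v|^2\ \ge\ -\delta.
\end{aligned}
$$

Consider the segment of length $r/2$ from $y$ toward $x$. All points of $\Omega$ within distance $\sqrt\delta/2$ of this segment lie in $V_\delta(y)\cap A$. We can center at least $r/(2\sqrt\delta)$ disjoint open balls of this radius on the segment, and each has volume at least $c\delta^{d/2}$ inside $\Omega$. Lemma 3 with $\tau=cr\delta^{(d-1)/2}$ now gives

$$\#B\le C\operatorname{vol}A\cdot\Big(\frac\delta{r^2}+\frac{\log^2n}{r\delta^{(d-1)/2}}\Big).$$

Since $\delta^{(d+1)/2}\ge r\log^2n$, the first term dominates. This proves (10).

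Each neuron accepts at most $\kappa$ proposals, so (10) with $Q=\Omega$ proves (a).

For (b), let $Q$ be the ball of the lesion. As long as $Q$ contains a vacant dendrite, there is a vacant axon on another neuron, so the state is unsettled. At least $\operatorname{vol}(Q)/2$ dendrites in $Q$ must therefore be bound, all by synapses of length at least $r$. As $\operatorname{vol}A\le2^d\operatorname{vol}Q$, each step binds at most $C\operatorname{vol}(Q)\,\delta/r^2$ of them. ∎

## The Barnes–Hut Case

Theorem 1 does not carry over to the approximation. A search that only sees centroids can direct all axons to one neuron at a time for much longer than the exact search can.

**Theorem 3.** *Let $d=3$, and fix $\theta>0$ and $0<\beta<\log_{10}4=0.602\ldots$. With high probability, the positions admit a state from which the Barnes–Hut search has the following property. For every $\sigma\le n^{1/8}$, it needs $T\ge n^\beta$ steps with high probability.*

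*Proof.* We place the axons near the origin and arrange the dendrites recursively in thin spherical shells.

**Parameters.** Fix an integer $h$ with $h\log4/\log(64\cdot10^h)>\beta$, and let $a=2^{-h-7}$. Fix a power of two $\varepsilon$ with $\varepsilon<\theta/8$ and $\varepsilon\le a/(4\cdot2.5^h)$. Define widths $s_0,\dots,s_J$ and thicknesses $t_0,\dots,t_J$ by

$$s_J=\varepsilon L,\qquad t_J=a\varepsilon L^2,\qquad s_{j+1}=2^{h+2}s_j,\qquad t_{j+1}=4\cdot2.5^h\,t_j.$$

Here $J$ is the largest integer for which

$$s_0^2t_0/L=a\varepsilon^3n/(64\cdot10^h)^J\ge2\log n.$$

Then $(64\cdot10^h)^J=\Theta(n/\log n)$, and $M:=4^{hJ}$ satisfies $n^\beta\le M\le n$.

Put $\rho=t_0/(4s_1)\le L/8$. Both $t_j/s_j$ and $s_{j+1}^2/t_j$ increase with $j$. For $0\le j<J$, it follows that

$$t_{j+1}\le aLs_{j+1},\qquad s_{j+1}^2\le t_j,\qquad4\rho s_{j+1}\le t_j. \tag{11}$$

**Patches.** A *patch of level $j$* is a set

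$$\{y\in\Omega:\ (y_1,y_2)\in Q,\ |y|^2\in I\}.$$

Here $Q\subseteq[aL,2aL]^2$ is a half-open dyadic subsquare of $[0,L]^2$ of side $s_j$, and $I\subseteq[L^2/9,L^2/4]$ is a closed interval of length $t_j$. On a patch, $L/4\le y_3\le L/2$. Its volume is therefore at least $s_j^2t_j/L$.

Inside a patch $(Q,I)$ of level $j+1$, we choose $4^h$ patches of level $j$. We first avoid the horizontal planes of the octree. By (11), $y_3^2$ varies by at most $t_{j+1}+8aLs_{j+1}\le9aLs_{j+1}$ on the patch. So $y_3$ varies by at most $18as_{j+1}<s_j$, and the patch meets at most one of the planes $y_3\in s_j\mathbb Z$.

Cut $Q$ into a $4\times4$ array of squares of side $2^hs_j$. Consider the square nearest to the origin and the square farthest from it. Their values of $y_1^2+y_2^2$ differ by at least $2aLs_{j+1}>t_{j+1}$, so the parts of the patch above them have disjoint ranges of $y_3$. Above one of them, called $Q'$, the patch thus lies between two consecutive planes.

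Divide $Q'$ into quadrants $h$ times. Label the resulting squares by strings $e=(e_{h-1},\dots,e_0)\in\{0,1,2,3\}^h$, with the coarsest choice first. To the square $e$, assign the interval

$$\min I+\sum_{i<h}e_ig_i+[0,t_j],\qquad\text{where }g_i=2\cdot2.5^i\,t_j.$$

The geometric sum gives

$$g_i-\tfrac32\sum_{l<i}g_l=2t_j. \tag{12}$$

In particular, $3\sum_{i<h}g_i+t_j\le t_{j+1}$, so these intervals lie in $I$. This defines the $4^h$ subpatches. Each lies in its own octree cell of side $s_j$, and all these cells belong to one horizontal layer.

**The state.** Start from any patch of level $J$ and repeat this construction. We obtain $M$ disjoint patches of level $0$, which do not depend on $P$. Each has volume at least $2\log n$, so with high probability each contains a neuron. Give one neuron per patch one vacant dendrite. Order these dendrites lexicographically by their labels, from level $J$ downward.

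Give one vacant axon to each neuron $x$ with $|x|\le\rho$. Since $\rho\ge cL\cdot0.8^{hJ}$ and $n\ge10^{hJ}$, this region has volume at least $c\cdot5.12^{hJ}\ge2M$. With high probability, there are at least $M$ axons.

**The search.** All dendrites lie in one cell of side at most $\varepsilon L$. Any centroid of dendrites has distance at least $L/8$ from every axon. Thus every cell of side at most $\varepsilon L$ that contains a vacant dendrite satisfies the AC. Whenever the search has a choice, it chooses among the children of one cell.

Suppose that exactly the dendrites before some dendrite $y^*$ are bound. Let $S\ni y^*$ and $S'$ be distinct sibling cells that both contain vacant dendrites, with centroids $z$ and $z'$. We claim that every axon position $x$ satisfies

$$|x-z'|^2\ge|x-z|^2+t_0/2. \tag{13}$$

Take the smallest patch of the construction that contains $y^*$ and a dendrite in $S'$, and let $j+1$ be its level. Then $S$ and $S'$ have side $2^is_j$ for some $0\le i<h$. They correspond to label prefixes that differ only in their last digits $e_i$ and $e_i'$. Since $y^*$ is the first vacant dendrite, $e_i'>e_i$, and all dendrites in $S'$ are still vacant.

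All subpatches initially hold equally many dendrites. Each digit $e_l$ with $l<i$ therefore has mean $3/2$ in $S'$, whereas it is at most $3$ in $S$. Taking means over the vacant dendrites, (12) gives

$$\operatorname{mean}_{S'}|y|^2-\operatorname{mean}_S|y|^2\ \ge\ g_i-\tfrac32\sum_{l<i}g_l-t_j\ =\ t_j.$$

Next, we use the identity

$$|x-z|^2=|x|^2-2\langle x,z\rangle+\operatorname{mean}_S|y|^2-\operatorname{mean}_S|y-z|^2$$

and its counterpart for $S'$. The common parent cell has diameter at most $s_{j+1}/2$. Together with (11), this yields

$$|x-z'|^2-|x-z|^2\ge t_j-\rho s_{j+1}-s_{j+1}^2/4\ge t_j/2,$$

which proves (13).

Finally, $4\cdot2.5^h\le(64\cdot10^h)^{2/5}$ implies $t_0\ge cn^{2/3-2/5}=cn^{4/15}$. By (13) and $\sigma^2\le n^{1/4}$, a single choice leaves the path to $y^*$ with probability at most

$$n\,e^{-t_0/(2\sigma^2)}\le n\,e^{-cn^{1/60}}.$$

The run contains at most $n^3$ such choices. With high probability, all axons therefore propose to the first vacant dendrite in every step. Each step then forms one synapse, and $T=M\ge n^\beta$. ∎

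## Complexity in the Parallel Case

Let $d=3$. On $p$ MPI ranks, the algorithm in [4] needs $O(n/p\cdot\log n+p)$ time per step for a balanced octree, and updating the leaves alone takes $\Theta(n/p)$. For fixed $\sigma$, Theorem 3 shows that settling can take time $\Omega(n^{1.6}/p)$. Under weak scaling, where $n/p$ is constant, this is $\Omega(p^{0.6})$, although the measured time per step grows only like $\log p$ [1, 4].

A faster search would not remove the problem. For fixed $\sigma$, Theorem 2 forces every step-by-step simulation of Algorithm 1 through $\Omega(\sqrt n/\log n)$ consecutive steps on a macroscopic lesion, however many ranks it uses. A kernel with a polynomial tail does remove the problem, at the price of changing the model.

**Theorem 4.** *Let $d=3$, and fix $\nu>0$ and $0<\theta<1/\sqrt3$. Replace the kernel by $K(x,y)=(1+|x-y|^2/\sigma^2)^{-\nu}$, where $\sigma\ge1/n$. For arbitrary distinct positions in $\Omega$ and every state, both the exact search and the Barnes–Hut search have $T\le C\log n$ with high probability.*

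*Proof.* Put $g=\sqrt3\theta/(1-\sqrt3\theta)$. A cell of side $l$ that satisfies the AC has distance at least $l/\theta-\sqrt3l>0$ from $x$. Its diameter is thus at most $g$ times its distance from $x$. For a cell at least $i$ levels below it, this ratio is at most $g2^{-i}$. On such a cell, $K(x,\cdot)$ varies by a factor of at most

$$(1+g2^{-i})^{2\nu}\le\exp(2\nu g2^{-i}).$$

Number the passes $i=0,1,\dots$. Every cell offered in pass $i$ lies at least $i$ levels below a cell that satisfies the AC. Each choice in this pass therefore has at least $\exp(-4\nu g2^{-i})$ times its conditional probability under the exact search. Multiplying over the passes shows that Lemma 5 applies to both searches with $\alpha=e^{-8\nu g}$.

Take $\lambda=1$, and note that $(1-\alpha q)q\le1-\alpha/2$ for $0\le q\le1$. All kernel values lie in $[n^{-C},1]$. As in the proof of (2),

$$\Pr[T>t]\le(\kappa n)^2n^C(1-\alpha/2)^t,$$

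which is at most $1/n$ for some $t=O(\log n)$. ∎

With the cost per step from [4], settling then takes time $O(n/p\cdot\log^2n+p\log n)$. Table 1 collects the results.

| Search | Kernel | Some state needs | Every state needs at most |
|---|---|---|---|
| exact | Gaussian, $\sigma\le n^{1/12}$ | $\sqrt n/\log n$ | $\sqrt n\log^4n$ |
| exact | Gaussian, $n^{1/12}\le\sigma\le n^{1/3-\eta}$ | $n^{2/3}/(\sigma^2\log n)$ | $n^{2/3}/(\sigma^2\log n)$ |
| Barnes–Hut | Gaussian, $\sigma\le n^{1/8}$ | $n^{0.6}$ | $n$ |
| both | as in Theorem 4 | $1$ | $\log n$ |

**Table 1.** Number of update steps for random positions in three dimensions, up to constant factors and with high probability. The parameters $\kappa$, $\theta$, $\nu$, and $\eta>0$ are fixed.

## Conclusion

For randomly placed neurons in three dimensions, with a bounded supply of vacant elements each and a Gaussian kernel of fixed width, the MSP needs $\widetilde\Theta(\sqrt n)$ update steps in the worst case. Macroscopic lesions attain this bound. The Barnes–Hut approximation raises the worst-case exponent to at least $0.6$, whereas a kernel with a polynomial tail settles in $O(\log n)$ steps.

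These results are asymptotic. For $n=10^{11}$, we have $n^{1/12}\approx8$, so kernels wider than about eight neuron spacings correspond to the second row of Table 1. Theorem 3 uses a specially built state and very large constants, so it separates the exponents without predicting a slowdown at present sizes. The exact exponent for the Barnes–Hut search and the settling time for independently random vacancies remain open.

## References

1. S. Rinke, M. Butz-Ostendorf, M.-A. Hermanns, M. Naveau, F. Wolf. A scalable algorithm for simulating the structural plasticity of the brain. *J. Parallel Distrib. Comput.* 120, 2018.
2. M. Butz, A. van Ooyen. A simple rule for dendritic spine and axonal bouton formation can account for cortical reorganization after focal retinal lesions. *PLoS Comput. Biol.* 9, 2013.
3. J. Barnes, P. Hut. A hierarchical $O(N\log N)$ force-calculation algorithm. *Nature* 324, 1986.
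4. F. Czappa, A. Geiß, F. Wolf. Simulating structural plasticity of the brain more scalable than expected. *J. Parallel Distrib. Comput.*, doi:10.1016/j.jpdc.2022.09.001; arXiv:2210.05267.
5. H. Nöttgen, F. Czappa, F. Wolf. Accelerating brain simulations with the fast multipole method. *Euro-Par*, 2022.
6. T. Anderson, S. Owicki, J. Saxe, C. Thacker. High-speed switch scheduling for local-area networks. *ACM Trans. Comput. Syst.* 11, 1993.
7. K. Dalal. Counting the onion. *Random Struct. Algorithms* 24, 2004.
8. J. Calder, C. Smart. The limit shape of convex hull peeling. *Duke Math. J.* 169, 2020.
9. S. Yan. Sharp bounds for the layer number of integer grids. arXiv:2607.24383, 2026.
10. A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
11. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
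12. N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
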